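# Semidefinite Facial Reduction Can Need $n-O(\sqrt n)$ Steps on Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semidefinite programs that unfold or localize $n$ points from some of their distances are made tractable by facial reduction on rigid clusters. For generic points, one reduction step is known to suffice whenever the solution is unique. We show that without uniqueness, genericity gives almost no protection. In every fixed dimension there are sparse graphs and open sets of data that need $n-O(\sqrt n)$ steps, nearly the maximum for any semidefinite program of order $n$. On these data, a doubly exponentially small violation of one constraint can change an exactly determined squared distance by $\Omega(1/n)$. Moreover, every point set in general position has a sparse graph that needs about $n/8$ steps. Constraint reduction also fails on open sets: $\Omega(n^2)$ distances can all be indispensable for uniqueness. For $q$ disjoint clusters joined by a matching, one step suffices generically if the clusters are full-dimensional, while $\Omega(q)$ steps can be needed if they are not.

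**Keywords:** dimensionality reduction, semidefinite programming, facial reduction, singularity degree, universal rigidity

## 1. Introduction

Many methods for dimensionality reduction and localization search for a Gram matrix that agrees with prescribed distances. Maximum Variance Unfolding (Weinberger and Saul, 2004) is a standard example. The resulting semidefinite programming (SDP) problems are degenerate, because a flat rigid cluster confines all solutions to a proper face of the semidefinite cone. Krislock and Wolkowicz (2010) exploited this fact for sensor networks. The paper *Large-Scale Manifold Learning by Semidefinite Facial Reduction*, which we call the SFU paper after its algorithm, used it to remove most variables and constraints from an unfolding problem without changing the solutions.

This leaves open how much degeneracy remains. The usual measure is the *singularity degree*, the number of facial reduction steps needed to reach strict feasibility. It also controls how far an almost feasible matrix can be from a feasible one. Tanigawa (2017) showed that it can be about $n/3$, but his points are in special position. For generic points, Gortler and Thurston (2014) proved that it is at most one whenever the solution is unique. One might therefore expect data drawn from a density to be safe. Their theorem does not cover unfolding, however, whose purpose is to choose among many solutions.

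In this paper, we determine the worst-case singularity degree of generic data asymptotically: it is $(1-o(1))n$ in every fixed dimension. To our knowledge, no generic instance of degree two was known, and the bound is new even for points in special position. We obtain linear degree for every data set in general position, and we show that uniqueness can require quadratically many constraints. For the cluster graphs of the SFU paper, we prove a one-step theorem for full-dimensional clusters and a linear lower bound for clusters of lower dimension.

Sections 2 and 3 give notation and earlier results. Section 4 proves the main theorems in three steps. Section 5 treats constraint reduction and cluster graphs, and Section 6 concludes.

## 2. Notation

The data are points $x_1,\dots,x_n\in\mathbb R^r$, and $D_{ij}=\|x_i-x_j\|^2$. They are *generic* if their coordinates are algebraically independent over $\mathbb Q$, which holds almost everywhere. They are in *general position* if any $r+1$ of them are affinely independent.

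We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $H=I-\mathbf 1\mathbf 1^\top/n$. The centered Gram matrix of the data is $K_0=-\frac12HDH$, and $\mathcal K(K)_{ij}=K_{ii}+K_{jj}-2K_{ij}$. A *dependency* is a vector $\xi\in\mathbf 1^\perp$ with $\sum_i\xi_ix_i=0$, or equivalently $K_0\xi=0$.

Every symmetric $K$ with $K\mathbf 1=0$ can be written uniquely as
$$K=K_0+HYH,$$
where $Y$ is symmetric with zero diagonal. We call $Y=\frac12(D-\mathcal K(K))$ the *defect* of $K$. For matrices $X,X'$ with $n$ rows, we put $Y(X,X')=X^\top YX'$. A list $u$ of points stands for the matrix of its unit vectors, so $Y(u,v)$ is a block of $Y$.

## 3. Background

For a graph $G=(\{1,\dots,n\},E)$, the constraints of Maximum Variance Unfolding are
$$K\succeq0,\qquad K\mathbf 1=0,\qquad \mathcal K(K)_{ij}=D_{ij}\quad(ij\in E).\tag{1}$$
The distance constraints say that the defect vanishes on $E$. The instance is *universally rigid* if $K_0$ is the only solution.

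Consider a feasible system of linear equations on a face $\mathcal F$ of a semidefinite cone. A *facial reduction step* (Borwein and Wolkowicz, 1981) takes a linear combination of the equations of the form $\langle\Omega,X\rangle=0$, with $\langle\Omega,\cdot\rangle\ge0$ on $\mathcal F$, and replaces $\mathcal F$ by $\mathcal F\cap\Omega^\perp$. A step that shrinks $\mathcal F$ exists exactly when no solution lies in its relative interior. The singularity degree is the least number of steps after which some solution does.

For (1) we start from the cone of centered semidefinite matrices. The degree is then at most $n-r-1$ when the data affinely span $\mathbb R^r$. Inequalities are given nonnegative slack variables, regarded as extra diagonal entries.

**Theorem 1 (Sturm, 2000; see also Drusvyatskiy and Wolkowicz, 2017)** *Suppose a feasible system has singularity degree $\sigma$. For every bounded subset of its cone there is a constant $C$ such that each matrix in that subset that violates the equations by at most $\varepsilon\le1$ is within $C\varepsilon^{2^{-\sigma}}$ of a solution.*

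**Theorem 2 (Gortler and Thurston, 2014; with inequalities, Oba and Tanigawa, 2023)** *Let the data be generic and $n\ge r+2$. Allow some constraints of (1) to be replaced by $\mathcal K(K)_{ij}\le D_{ij}$. If $K_0$ is the only solution, then there are weights $\omega_{ij}$, positive on all inequalities, such that $\sum_{ij\in E}\omega_{ij}(e_i-e_j)(e_i-e_j)^\top$ is positive semidefinite and its range is the space of dependencies.*

The degree is also at most one for chordal graphs (Drusvyatskiy et al., 2015). Wang and Wolkowicz (2022) study upper bounds for generic data. Connelly and Gortler (2015) give examples in special position that need several steps. Tanigawa (2017), answering a question of So, gives a family that needs $\lfloor(n-1)/3\rfloor$. Genericity theorems for general SDP problems (Alizadeh et al., 1997) do not apply to (1), where the constraint matrices are fixed and the right-hand side comes from a matrix of rank $r$.

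We use the cluster reduction of Krislock and Wolkowicz (2010), which is Theorem 1 of the SFU paper, in the following form.

**Lemma 3** *Let $K\succeq0$ be centered, and suppose its defect $Y$ vanishes on $\mathcal C\times\mathcal C$. Then $Y\xi=0$ for every dependency $\xi$ supported on $\mathcal C$.*

**Proof** We have $\xi^\top K\xi=\xi^\top K_0\xi+\xi^\top Y\xi=0$, so $K\xi=0$ and $HY\xi=0$. Thus $Y\xi$ is a multiple of $\mathbf 1$. Its entries in $\mathcal C$ are zero. ■

## 4. Facial reduction on generic data

### 4.1. Overview of the results

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. For all $r\ge1$ and $n\ge r+C$, there are a connected graph with at most $(r+C)n$ edges, an integer $s\ge n-r-C\sqrt n$, and a nonempty open set of data in $\mathbb R^r$ with $\|x_i\|\le3$, on which:*

1. *the singularity degree of (1) is at least $s$;*
2. *some pair $ij$ has $\mathcal K(K)_{ij}=D_{ij}$ in every solution, and yet, for every $\varepsilon\in(0,1]$, there is a centered $K\succeq0$ that satisfies all distance constraints but one, violates that one by at most $\varepsilon$, and has*
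$$|\mathcal K(K)_{ij}-D_{ij}|\ge\frac{c}{rn}\,\varepsilon^{2^{-s}}.$$

Thus a residual of $2^{-2^s}$ is compatible with an error of $c/(2rn)$. Small perturbations of the points do not help, and neither does a better search for clusters. By Theorem 2, for generic data a single step performs the reductions for all universally rigid subgraphs at once, so at least $s-1$ steps remain afterwards.

A linear bound holds without any choice of the data.

**Theorem 5** *For all $r\ge1$ and $n\ge r+10$, there is a connected graph with $O(rn)$ edges such that any $n$ points in general position in $\mathbb R^r$ can be numbered so that (1) has singularity degree at least $\lfloor(n-r-2)/8\rfloor$. For $r=1$, the points may be numbered from left to right.*

The idea comes from the pantograph. Let $p_1,p_2$ be the midpoints of two rods $oa_1,oa_2$ hinged at $o$. Whatever the angle at the hinge, $a_1-a_2=2(p_1-p_2)$. Take a second such pair of rods, with primed names. The four distances $p_ip_j'$ determine $\langle p_1-p_2,p_1'-p_2'\rangle$, and hence $\langle a_1-a_2,a_1'-a_2'\rangle$. Three of the distances $a_ia_j'$ then determine the fourth, although the structure need not be rigid.

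The determined distance can hold a new rod straight. Since the structure is flexible, bending the rod $oa_1$ by $\delta$ can change that distance by order $\delta$, which lets the new rod bend by order $\sqrt\delta$. Repeating this gives a cascade of square roots, as in the examples of Sturm and Tanigawa. What is new is that the mechanism survives when all the points are moved independently.

The proof has three steps: (I) form a chain of these mechanisms; (II) show that a sufficiently flexible chain amplifies errors; (III) construct flexible chains.

### 4.2. Forming the chain (Step I)

For use in Section 5, we allow each point of the mechanism to be a list of $h$ points, called a *node*. Theorems 4 and 5 use only $h=1$, where all blocks are scalars.

Let $r\ge2h-1$. Besides the nodes, the data contain $r+1-2h$ affinely independent points called *apexes*. A graph $\Gamma$ on the nodes defines a graph $G$ on the points: two points are adjacent if they lie in the same node, if they lie in adjacent nodes, or if one is an apex. Adding apexes is the standard coning construction (Connelly and Whiteley, 2010).

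Fix a linear map $\mathbb R^{r+1}\to\mathbb R^{2h}$ whose kernel is spanned by the vectors $(1,x_i)$ of the apexes. For a node $u$, let the columns of $P_u\in\mathbb R^{2h\times h}$ be the images of its vectors $(1,x_i)$. Two nodes $u,v$ are *skew* if $[P_u\ P_v]$ is invertible.

A *rod* $(u,v;m)$ consists of three pairwise skew nodes, the *ends* $u,v$ and the *mark* $m$. There are unique invertible matrices $A,B$ with
$$P_m=P_uA+P_vB.$$
Hence there is a unique $n\times h$ matrix
$$\kappa_m=m-uA-vB+(\text{terms supported on the apexes})\tag{2}$$
whose columns are dependencies.

In a *chain of length $s$*, every node is either a *joint* or the mark of exactly one rod, and the ends of all rods are joints. The chain has two parts.

- The *walk* is a sequence of joints $v_0,\dots,v_{s+1}$ that alternates between two disjoint sets. Joints may repeat, but the pairs $\{v_t,v_{t+1}\}$ are distinct. For $0\le t\le s$ there is a rod $(v_t,v_{t+1};m_t)$, whose matrices we call $A_t,B_t,\kappa_t$.
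- For $1\le t\le s$, *stage $t$* consists of four rods $(o,a_i;p_i)$ and $(o',a_j';p_j')$, with $i,j\in\{1,2\}$, on ten distinct nodes. Here
$$o=v_{t-1},\qquad a_1=v_t,\qquad p_1=m_{t-1},\qquad a_1'=v_{t+1}.$$
The joints $a_2,o',a_2'$ are not on the walk. We call them, and the rods with marks $p_2,p_1',p_2'$, *auxiliary*. Different stages may share auxiliary joints and rods.

The graph $\Gamma$ joins each mark to the ends of its rod, joins the two ends of each auxiliary rod, and joins $v_0$ to $v_1$. In each stage it also contains the four edges $p_ip_j'$ and the three edges $a_ia_j'$ with $(i,j)\ne(1,1)$. It has at most $18s+3$ edges, and the pairs $v_tv_{t+1}$ with $t\ge1$ are not among them.

In a given stage, let $\Phi_i$ and $\Phi_j'$ be the matrices $BA^{-1}$ of the rods $(o,a_i;p_i)$ and $(o',a_j';p_j')$. Suppose that $Y$ has zero apex rows and annihilates the four matrices $\kappa$ of the stage. Expanding by (2) and cancelling the invertible factors $A$ shows that $Y(p_i,p_j')=0$ is equivalent to
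$$Y(o,o')+Y(o,a_j')\Phi_j'+\Phi_i^\top Y(a_i,o')+\Phi_i^\top Y(a_i,a_j')\Phi_j'=0.\tag{3}$$

**Lemma 6** *In every solution of (1) for a chain, $Y(v_t,v_{t+1})=0$ for $0\le t\le s$.*

**Proof** The case $t=0$ is a constraint. Assume the claim for $t-1$. Then Lemma 3 applies to each rod of stage $t$ together with the apexes, so (3) holds for all $i,j$. Sum these equations with signs $(-1)^{i+j}$. The first three terms cancel, leaving
$$\sum_{i,j}(-1)^{i+j}\,\Phi_i^\top Y(a_i,a_j')\Phi_j'=0.$$
Three summands vanish by the constraints. Since $\Phi_1$ and $\Phi_1'$ are invertible, $Y(a_1,a_1')=0$. ■

### 4.3. Amplifying an error (Step II)

Let $\mathcal Z$ be the span of the columns of all the $\kappa_m$. Let $\mathcal V$ consist of the vectors in $\mathbf 1^\perp$ supported on joints and apexes. By (2), $\mathbf 1^\perp=\mathcal V\oplus\mathcal Z$.

We call the chain *loose* if (1) has a solution $K^*$ whose null space in $\mathbf 1^\perp$ is exactly $\mathcal Z$. In that case there is $\lambda\in(0,1]$ with
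$$\zeta^\top K^*\zeta\ge\lambda\|\zeta\|^2\qquad(\zeta\in\mathcal V).\tag{4}$$

The unit vectors of the joints and apexes, together with the columns of all the $\kappa_m$, form a basis of $\mathbb R^n$. Put $W_t=\frac12A_t^{-\top}B_t^{-1}$. For $0\le t\le s$, define a symmetric matrix $Y_t$ on this basis by
$$\begin{aligned}
Y_t(v_t,v_{t+1})&=W_t,& Y_t(\kappa_t,\kappa_t)&=I,\\
Y_t(\kappa_t,v_t)&=-B_t^\top W_t^\top,& Y_t(\kappa_t,v_{t+1})&=-A_t^\top W_t,\\
Y_t(\kappa_{t-1},v_{t+1})&=-B_{t-1}^\top W_t\quad(t\ge1).
\end{aligned}\tag{5}$$
All other blocks in this basis, apart from the transposes of these, are zero. Let $M$ be twice the largest operator norm of a block in (5), so $M\ge2$, and put
$$\gamma=\frac{\lambda}{5M^2(s+1)}.$$

**Proposition 7** *Suppose the chain is loose. For $\varepsilon\in(0,1]$, put $\varepsilon_t=\gamma\varepsilon^{2^{-t}}$ and*
$$K_\varepsilon=K^*+\sum_{t=0}^s\varepsilon_tHY_tH.$$
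*Then $K_\varepsilon\succeq0$. It satisfies all distance constraints except those between $v_0$ and $v_1$, which it violates by at most $\varepsilon$. Its defect on $(v_s,v_{s+1})$ is $\varepsilon_sW_s$. Consequently, the singularity degree is at least $s$.*

**Proof** We first show that $Y_t$ vanishes on the diagonal and on all edges, with the single exception $Y_0(v_0,v_1)=W_0$. This is immediate for apex rows and for blocks between joints.

For the rod $(v_t,v_{t+1};m_t)$, equations (2) and (5) give $Y_t(m_t,v_t)=Y_t(m_t,v_{t+1})=0$ and
$$Y_t(m_t,\kappa_t)=I-A_t^\top W_tB_t-B_t^\top W_t^\top A_t=0.$$
Hence $Y_t(m_t,m_t)=0$ as well.

For any other rod $(u,v;m)$, the form $Y_t$ is zero on the span of $u,v,\kappa_m$. This is because $\{u,v\}\ne\{v_t,v_{t+1}\}$ and, for $t\ge1$, $v_{t+1}\notin\{v_{t-1},v_t\}$.

It remains to check the edges $p_ip_j'$ of a stage $k$. The matrix $Y_t$ annihilates all auxiliary joints and all auxiliary $\kappa_m$. So it suffices to show that $Y_t(p_i,v_{k+1})=0$. The walk alternates, so $Y_t(v_{k-1},v_{k+1})=0$. This settles $i=2$, and for $i=1$ it gives
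$$Y_t(m_{k-1},v_{k+1})=Y_t(\kappa_{k-1},v_{k+1})+B_{k-1}^\top Y_t(v_k,v_{k+1}).$$
If $k=t$, the two terms cancel. Otherwise both vanish; for $k=t+1$ we use $v_{t+2}\notin\{v_t,v_{t+1}\}$.

The violation is therefore at most $2\varepsilon_0\|W_0\|\le M\gamma\varepsilon\le\varepsilon$. The stated defect follows from (5) and from Lemma 6 applied to $K^*$.

Next we prove semidefiniteness. Write $\xi\in\mathbf 1^\perp$ as $\zeta+\sum_t\kappa_t\alpha_t$ plus a combination of auxiliary dependencies, with $\zeta\in\mathcal V$. Setting $\alpha_{-1}=0$, we have
$$\xi^\top Y_t\xi\ge\|\alpha_t\|^2-M\|\zeta\|^2-2M(\|\alpha_t\|+\|\alpha_{t-1}\|)\|\zeta\|.$$
Since $\varepsilon_t\le\gamma$, and $\varepsilon_t^2=\gamma\varepsilon_{t-1}$ for $t\ge1$,
$$\begin{aligned}
2M\varepsilon_t\|\alpha_t\|\|\zeta\|&\le\tfrac12\varepsilon_t\|\alpha_t\|^2+2M^2\gamma\|\zeta\|^2,\\
2M\varepsilon_t\|\alpha_{t-1}\|\|\zeta\|&\le\tfrac12\varepsilon_{t-1}\|\alpha_{t-1}\|^2+2M^2\gamma\|\zeta\|^2\qquad(t\ge1).
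\end{aligned}$$
Summing over $t$ and using (4) gives
$$\xi^\top K_\varepsilon\xi\ge\bigl(\lambda-5M^2(s+1)\gamma\bigr)\|\zeta\|^2=0.$$

Finally, the matrices $K_\varepsilon$ are bounded. By Lemma 6, their distance from the solution set is at least a positive constant times $\varepsilon^{2^{-s}}$. Letting $\varepsilon\to0$ in Theorem 1 shows that the degree is at least $s$. ■

These conclusions survive the addition of pendant vertices to $G$. Every configuration extends to such a vertex at the required distance, and every solution for the larger graph restricts to one for $G$. We use this to reach exactly $n$ points.

### 4.4. Constructing loose chains (Step III)

#### 4.4.1. One new point per stage

We perturb a reference configuration. Put the apexes at $e_{2h},\dots,e_r\in\mathbb R^r$. Let $f_1=0$ and $f_k=e_{h+k-1}$ for $2\le k\le h$. A node is *at* $\tau\in\mathbb R$ if its $k$-th point is $f_k+\tau e_k$ for every $k$. In suitable coordinates its matrix $P_u$ is $[I\ \ \tau I]^\top$, so nodes at different values of $\tau$ are skew.

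**Lemma 8** *Divide the joints into two sides $\mathcal L$ and $\mathcal R$, so that every rod has an end on each side. Consider a reference configuration with $\mathcal L$ at $-1$, $\mathcal R$ at $1$, and the marks at values other than $\pm1$. For data near this configuration, let $Y$ be a symmetric matrix such that:*

- *its apex rows are zero, and $Y\mathcal Z=0$;*
- *$Y(u,v)=0$ if the joints $u,v$ are equal or on opposite sides;*
- *$Y(u,v)$ is near $-I$ for distinct joints on the same side.*

*Then $Y$ vanishes on every rod. If both perturbations are small enough, $K^*=K_0+\frac1rHYH$ is positive semidefinite, annihilates $\mathcal Z$, and satisfies (4) with $\lambda=1/(4r)$.*

**Proof** The first assertion follows from (2), and clearly $K^*\mathcal Z=0$. By continuity, it suffices to prove (4) with $\lambda=1/(2r)$ when there is no perturbation.

For $\zeta\in\mathcal V$, let $z$ be its apex part. Let $S_{\mathcal L},S_{\mathcal R}\in\mathbb R^h$ be the sums of its blocks on the two sides, and put $Q=\zeta^\top K_0\zeta=\|\sum_i\zeta_ix_i\|^2$.

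The first $h$ coordinates of $\sum_i\zeta_ix_i$ are $S_{\mathcal R}-S_{\mathcal L}$. The other $r-h$ are the last $h-1$ entries of $S_{\mathcal R}+S_{\mathcal L}$, followed by $z$. Since $\zeta\perp\mathbf 1$, the first entry of $S_{\mathcal R}+S_{\mathcal L}$ is minus the sum of those $r-h$ coordinates. Hence $\|z\|^2\le Q$ and, by the Cauchy–Schwarz inequality,
$$2\|S_{\mathcal L}\|^2+2\|S_{\mathcal R}\|^2\le(1+r-h)Q\le rQ.$$
Also $\zeta^\top Y\zeta=\|\zeta\|^2-\|z\|^2-\|S_{\mathcal L}\|^2-\|S_{\mathcal R}\|^2$. Therefore
$$\zeta^\top K^*\zeta\ge\frac Q2+\frac{\|\zeta\|^2-\|z\|^2}{r}\ge\frac{\|\zeta\|^2}{2r}.\qquad■$$

The lemma leaves a free block for each pair of joints on the same side. A stage will use four such blocks, so $O(\sqrt s)$ joints can serve $s$ stages.

**Proposition 9** *For all $s,h\ge1$ and $r\ge2h-1$, there is a chain of length $s$ with at most $s+1+72\lceil\sqrt{s+2}\rceil$ nodes that is loose, with $\lambda=1/(4r)$, on a nonempty open set of data. On this set, adjacent nodes are skew.*

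**Proof** Let $k=\lceil\sqrt{s+2}\rceil$, and take $6k$ candidate joints on each side. We choose an alternating walk that visits no joint more than $k$ times, in which the pairs $\{v_t,v_{t+1}\}$ are distinct and the pairs $\{v_{t-1},v_{t+1}\}$ are distinct.

This can be done greedily. When choosing $v_{t+1}$, at most $k$ candidates have already been visited $k$ times. At most $2k$ would repeat a pair with $v_t$, and at most $2k$ would repeat a pair with $v_{t-1}$. So a candidate remains. Discard the unvisited candidates, and put each mark $m_t$ at $2$.

For each joint $v$ on the walk, add a joint $\dot v$ on the opposite side and a joint $\ddot v$ on the same side. Add three auxiliary rods: one with ends $v,\dot v$ and mark at $2$, one with ends $\dot v,v$ and mark at $-\frac12$, and one with ends $\dot v,\ddot v$ and mark at $-\frac12$. In stage $t$ use
$$a_2=\dot v_{t-1},\qquad o'=\dot v_{t+1},\qquad a_2'=\ddot v_{t+1},$$
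with the marks $p_i$ at $2$ and the marks $p_j'$ at $-\frac12$. This gives the stated number of nodes. Adjacent joints are on opposite sides, and adjacent nodes are at different values of $\tau$.

In the reference configuration, $\Phi_i=\varphi I$ and $\Phi_j'=-\varphi I$, where $\varphi=-3$ if $o\in\mathcal L$ and $\varphi=-\frac13$ if $o\in\mathcal R$. For nearby data, keep this number $\varphi$ and prescribe, in each stage,
$$Y(o,a_j')=\varphi\,(\Phi_j')^{-1},\qquad Y(a_i,o')=-\varphi\,\Phi_i^{-\top}.\tag{6}$$
These blocks are near $-I$. They belong to the same-side pairs
$$\{v_{t-1},v_{t+1}\},\quad\{v_{t-1},\ddot v_{t+1}\},\quad\{v_t,\dot v_{t+1}\},\quad\{\dot v_{t-1},\dot v_{t+1}\}.$$
By the choice of the walk, no pair occurs twice.

Set all remaining blocks between distinct joints on the same side equal to $-I$, and complete $Y$ as in Lemma 8. In (3), the first and last terms are zero, and the middle terms cancel by (6). Thus $Y$ vanishes on all edges, and Lemma 8 shows that the chain is loose. ■

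**Proof of Theorem 4** Take $h=1$ and the largest $s$ with $s+r+72\lceil\sqrt{s+2}\rceil\le n$. Then $s\ge n-r-C\sqrt n$. Use the chain of Proposition 9, and attach the remaining points as pendant vertices near the origin.

In the reference configuration, $\{A_t,B_t\}=\{-\frac12,\frac32\}$ and $|W_t|=\frac23$. After shrinking the open set, $M$ is bounded by an absolute constant and $|W_s|\ge\frac12$. Hence $\gamma\ge c/(rn)$. Lemma 6 and Proposition 7 give both conclusions, with $ij=v_sv_{s+1}$. ■

For $r\ge2$, moving one apex to the origin turns (1) into a positive semidefinite completion problem with prescribed diagonal. The bound therefore also holds for completion of generic Gram matrices of rank $r$.

#### 4.4.2. Arbitrary data

**Proof of Theorem 5** Take $h=1$ and $s=\lfloor(n-r-2)/8\rfloor$. Use a chain whose walk has no repeated joints and whose stages share no auxiliary nodes. It has $8s+3$ nodes.

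We order the nodes cyclically so that each stage, read in one of the two directions, appears as
$$o,\quad\{a_1',a_2'\},\quad\{p_1,p_2\},\quad o',\quad\{a_1,a_2\},\quad\{p_1',p_2'\}.\tag{7}$$
Such an order can be built one stage at a time. Only $o,p_1,a_1$ have already been placed, and any three points of a circle occur in this order in one direction. Insert the other seven nodes as (7) requires, and insert $m_t$ anywhere.

Choose $r-1$ data points as apexes and $8s+3$ others as nodes. The rest are pendant vertices. By general position, the vectors $P_u\in\mathbb R^2$ give distinct points of the projective line. Assign them to the nodes according to their cyclic order. We show that the chain is loose.

First consider only stage $t$, the mark $m_t$, and the apexes. This set contains five rods. We may change coordinates in $\mathbb R^2$. We may also replace the unit vector of a node by a nonzero multiple, which rescales $P_u$ and does not affect which entries of $Y$ vanish. By (7), we can arrange that
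$$\begin{aligned}
P_o&=(1,0),& P_{p_i}&=(\alpha_i,1),& P_{a_i}&=(-\beta_i,1),\\
P_{o'}&=(0,1),& P_{a_j'}&=(1,\alpha_j'),& P_{p_j'}&=(1,-\beta_j'),
\end{aligned}$$
where all the parameters are positive, $\alpha_i\alpha_j'<1$, and $\beta_i\beta_j'<1$.

Work modulo the apex unit vectors and the five vectors $\kappa$. The quotient has a basis $o,y_1,y_2,o',y_1',y_2'$ in which
$$p_i=y_i+\alpha_io,\quad a_i=y_i-\beta_io,\quad a_j'=y_j'+\alpha_j'o',\quad p_j'=y_j'-\beta_j'o'.$$
Put $\delta_i=\alpha_i+\beta_i$, $\delta_j'=\alpha_j'+\beta_j'$ and $g_{ij}=\alpha_i\alpha_j'-\beta_i\beta_j'$. Define a symmetric form by
$$Y(y_i,o')=-\delta_i,\qquad Y(o,y_j')=-\delta_j',\qquad Y(y_i,y_j')=g_{ij},$$
$$Y(y_1,y_2)=-\delta_1-\delta_2,\qquad Y(y_1',y_2')=-\delta_1'-\delta_2',$$
with all other basis entries zero. Then
$$Y(p_i,p_j')=g_{ij}-\alpha_i\delta_j'+\beta_j'\delta_i=0,\qquad Y(a_i,a_j')=g_{ij}+\beta_i\delta_j'-\alpha_j'\delta_i=0.$$
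So $Y$ vanishes on all five rods and on all edges of the stage.

The dependencies modulo the vectors $\kappa$ have the basis $y_1-o'$, $y_2-o'$, $y_1'-o$, $y_2'-o$. In this basis, $Y$ has the matrix
$$\begin{bmatrix}2\delta_1&0&g_{11}&g_{12}\\0&2\delta_2&g_{21}&g_{22}\\g_{11}&g_{21}&2\delta_1'&0\\g_{12}&g_{22}&0&2\delta_2'\end{bmatrix}.$$
With $\mu=\max(\alpha_i\alpha_j',\beta_i\beta_j')<1$, we have $g_{ij}^2\le\mu^2<\mu<\delta_i\delta_j'$. After scaling to unit diagonal, the matrix is strictly diagonally dominant, so it is positive definite.

By a Schur complement, for small $\eta>0$ the matrix $K_0+\eta HYH$ of this set of points is positive semidefinite, and its null space in $\mathbf 1^\perp$ is spanned by the five vectors $\kappa$. It is the Gram matrix of a configuration with the required distances and with no other dependencies.

Now glue these configurations in order. The one for stage $t$ shares with its predecessors only the apexes and the rod $(v_{t-1},v_t;m_{t-1})$. These points have their true distances in both parts. Identify them, and let the two parts extend from their common affine hull in mutually orthogonal directions.

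The spans of the homogeneous coordinate vectors of the two parts then meet only in the span of the shared points. Hence every dependency of the union is a sum of dependencies of the parts. The final configuration has dependency space exactly $\mathcal Z$, so the chain is loose and Proposition 7 applies. ■

For example, on any 803 distinct points of a line, this graph admits no error bound with an exponent larger than $2^{-100}$.

## 5. Constraint reduction and cluster graphs

### 5.1. Constraint reduction

Theorem 2 of the SFU paper discards almost all distances within a cluster after facial reduction. Zhu et al. (2010) discard edges of lateration graphs while preserving universal rigidity. Uniqueness among configurations in $\mathbb R^r$ can always be preserved, for generic data, with fewer than $(r+1)n$ edges (Garamvölgyi and Jordán, 2023). No subquadratic bound holds for uniqueness in the SDP.

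**Theorem 10** *Let $k=\lfloor(n-r-3)/8\rfloor\ge2$. There are a graph and a nonempty open set of data in $\mathbb R^r$ for which (1) has a unique solution, but deleting any one of $2k(k+1)$ specified constraints destroys uniqueness. This remains true if the matrix is first restricted to the face given by all cliques of the graph.*

For fixed $r$, the number of indispensable constraints is thus at least $(\frac1{32}-o(1))n^2$.

**Proof** Use the setting of Lemma 8 with $h=1$. Take joints $u_t$ indexed modulo $2k$ and joints $w_t$ indexed modulo $2k+2$. Put even indices in $\mathcal L$ and odd indices in $\mathcal R$, and join all pairs on opposite sides.

Add rods $(u_t,u_{t+1};p_t)$ with marks at $2$, and rods $(w_t,w_{t+1};p_t')$ with marks at $-\frac12$. Use any leftover points as marks at $2$ of further rods with ends $u_0,u_1$. Join each mark to its ends. The specified edges are $p_tp_t'$, for $t$ modulo $N=2k(k+1)$. They are distinct, as are the $N$ pairs $\{u_t,w_t\}$.

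Let $A_t,B_t$ and $A_t',B_t'$ be the coefficients of the rods with marks $p_t$ and $p_t'$, and put $y_t=Y(u_t,w_t)$. When $Y\mathcal Z=0$ and the other constraints hold, the constraint on $p_tp_t'$ reads
$$y_{t+1}=\rho_ty_t,\qquad \rho_t=-\frac{A_tA_t'}{B_tB_t'}.\tag{8}$$
In the reference configuration, every $\rho_t$ is $1$. The product $\prod_t\rho_t$ is a rational function of the data. It is not constant: if $p_0$ alone is moved to $\tau$, the product is proportional to $((1-\tau)/(1+\tau))^{k+1}$. Take the open set of data that are near the reference configuration, are in general position, and have product different from $1$.

In any solution, Lemma 3 gives $Y\mathcal Z=0$, and then (8) gives $y_0=0$. Apply Lemma 3 to the apexes, $u_0$, $w_0$, and any $v\in\mathcal R$. It shows that column $v$ of $Y$ is a combination of columns $u_0$ and $w_0$. So $Y$ vanishes on $\mathcal R\times\mathcal R$. The same argument with two joints of $\mathcal R$ shows that $Y$ vanishes on $\mathcal L\times\mathcal L$. Hence $Y=0$.

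If one specified edge is deleted, the remaining equations (8) form a path. They have a solution with every $y_t$ near $-1$. Set the other entries between distinct joints on the same side equal to $-1$. Lemma 8 then gives a solution $K^*\ne K_0$.

Finally, the deleted edge lies in no triangle of $\Gamma$, so every clique containing it has at most $r+1$ points and no dependency. All other cliques keep their distances. Thus $K^*$ lies in the face given by the cliques. ■

### 5.2. Cluster graphs

The SFU paper partitions the points into $q$ clusters and fixes all distances within each cluster. It also imposes $\mathcal K(K)_{ij}\le D_{ij}$ on *links* between clusters. Its links join mutually closest points, and so form a matching. We call any system of this form whose links are a matching a *cluster system*.

#### 5.2.1. Full-dimensional clusters

Call a union of clusters *locked* if the constraints inside it determine all its distances. For generic full-dimensional clusters, locking is the only source of degeneracy. The proof uses the classical device of differentiating at a generic point (compare Connelly, 2005). Related results concern global rigidity of such structures (Connelly et al., 2013) and two clusters on a line (Dantas e Moura et al., 2023).

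**Theorem 11** *Let the data be generic in $\mathbb R^r$, and let every cluster have at least $r+1$ points. Then the cluster system has singularity degree at most one, and its minimal face is obtained by applying the cluster reduction to locked unions of clusters. The same holds if some links are equalities.*

**Proof** Partition the clusters into as few locked unions as possible, and call these *groups*. Apply Theorem 2 to each group with at least $r+2$ points. The other groups are single clusters with no dependencies. The sum of the resulting weights defines one facial reduction step. It sets the slacks inside groups to zero, and it restricts $K$ to the face $\mathcal F$ of matrices that annihilate the dependencies of each group.

Suppose that a further step shrinks the face. Let $\omega$ be its multipliers on the links between groups. They are nonnegative on inequalities.

A *placement* assigns to each group $a$ an isometric embedding $T_ay=R_ay+t_a$ of $\mathbb R^r$ into $\mathbb R^n$. Its centered Gram matrix lies in $\mathcal F$ and preserves the distances within groups. Therefore every placement satisfies
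$$\sum_{ij}\omega_{ij}\bigl(\|T_ax_i-T_bx_j\|^2-\|x_i-x_j\|^2\bigr)\ge0.\tag{9}$$
Here the sum is over links between groups, and $a,b$ are the groups of $i,j$.

Moreover, $\omega\ne0$. Otherwise the functional of the step would vanish on all placements. A placement with affinely independent group hulls lies in the relative interior of $\mathcal F$, so the step would not shrink the face.

The pairs $(x,\omega)$ such that $\omega\ne0$, the sign conditions hold, and (9) holds for all placements form a semialgebraic set defined over $\mathbb Q$. By definable choice and $C^1$ cell decomposition (van den Dries, 1998), there is a selection $\omega(x)$ that is $C^1$, with constant support, on each of finitely many cells defined over $\mathbb Q$. Our generic $x$ lies in an open cell. Let $J$ be the support of $\omega$ there.

View $J$ as a graph on the groups, and take a component with at least one link. Consider any configuration of this component that satisfies its own constraints. Since the groups are locked, it is given by embeddings $T_a$. Use the standard inclusion for all other groups. Every term of (9) is now nonpositive, so every term is zero.

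Keep this placement fixed and vary the data, using the weights $\omega(x)$. The left side of (9) has a local minimum at our data, and the derivatives of the weights contribute nothing there. Let $ij\in J$. Since $i$ lies on only one link, differentiation in $x_i$ gives
$$R_a^\top(T_ax_i-T_bx_j)=x_i-x_j.$$
The vector in parentheses has length $\|x_i-x_j\|$, so it equals its projection $R_a(x_i-x_j)$. Hence $T_ax_j=T_bx_j$. Symmetrically, $T_ax_i=T_bx_i$. In particular,
$$(R_a-R_b)(x_i-x_j)=0\qquad(ij\in J).\tag{10}$$

Applying (9) to small translations of the groups gives $\sum_{ij}\omega_{ij}(x)\langle g_a-g_b,x_i-x_j\rangle=0$, for all vectors $g_a\in\mathbb R^r$ and all nearby data. Taking for the $g_a$ the corresponding rows of the $R_a$ yields the identity
$$\sum_{ij\in J}\omega_{ij}(x)(R_a-R_b)(x_i-x_j)=0.$$
Differentiate it in $x_i$ at our data. By (10), only $\omega_{ij}(R_a-R_b)=0$ remains. Thus $T_a=T_b$ along every link of $J$. The component is therefore locked, contrary to the choice of the groups. ■

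By Theorem 1, these systems have an error bound of order $\sqrt\varepsilon$.

#### 5.2.2. Clusters of lower dimension

In manifold learning, the clusters are modelled as $d$-dimensional flats in a larger space. Their positions are parametrized by the flats and by the points on them, and "open" below refers to these parameters.

**Theorem 12** *For all $d,s\ge1$, there is a cluster system with $q=O(s)$ clusters whose singularity degree is at least $s$ on a nonempty open set of data with $d$-dimensional clusters in $\mathbb R^{2d+1}$. The bound also holds after the variable and constraint reductions of the SFU paper.*

**Proof** Apply Proposition 9 with $h=d+1\ge2$ and $r=2h-1$. There are no apexes, and each node spans a $d$-dimensional flat. Each node will generate a cluster. We replace each edge $uv$ of $\Gamma$ by links, as follows.

Choose a nonconstant vector $\theta\in(0,1)^h$. Add a node $w$ whose $k$-th point is the combination of the $k$-th points of $u$ and $v$ with weights $\theta_k$ and $1-\theta_k$. Then $(u,v;w)$ is a rod. The column sums of the three blocks of $\kappa_w$ are $\mathbf 1$, $-\theta$ and $\theta-\mathbf 1$. These vectors sum to zero and span a plane, so some $S\succ0$ makes their pairwise inner products negative. Put
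$$\Omega=\kappa_wS\kappa_w^\top\succeq0.$$
For distinct $\alpha,\beta\in\{u,v,w\}$, the entries of $-\Omega(\alpha,\beta)$ have a positive sum.

Consider the matrices $ab^\top$ with $\mathbf 1^\top a=\mathbf 1^\top b=1$. A linear functional that is bounded below on them is affine in each of $a$ and $b$, so it is constant on them, and hence is a multiple of the entry sum. Their convex hull is therefore the whole hyperplane of matrices with entry sum one. Surround the normalized matrix $-\Omega(\alpha,\beta)$ by a full-dimensional simplex in this hyperplane, and expand its vertices as convex combinations. This gives a finite expansion
$$-\Omega(\alpha,\beta)=\sum_l\omega_l\,a_lb_l^\top,\qquad\omega_l>0,\tag{11}$$
in which the matrices $a_lb_l^\top$ span $\mathbb R^{h\times h}$.

For each $l$, add to the cluster of $\alpha$ the point with barycentric coordinates $a_l$, add to the cluster of $\beta$ the point with coordinates $b_l$, and link them. Do this for all three pairs $\{\alpha,\beta\}$. The links form a matching, and there is one cluster for each node and each edge of $\Gamma$, so $q=O(s)$. Because the matrices in (11) span, such an expansion persists under small changes of all flats and points, with $S$ fixed and $\kappa_w$ recomputed. This gives the open set.

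Let $K$ solve the cluster system. By Lemma 3, its defect on link $l$ is $y_l=a_l^\top Y(\alpha,\beta)b_l$, and $y_l\ge0$. Summing over the links among $u,v,w$,
$$0\le\langle\Omega,K\rangle=\langle\Omega,Y\rangle=-2\sum_l\omega_ly_l\le0.$$
So every $y_l$ is zero, and the spanning property gives $Y(u,v)=0$. Thus $K$ restricts to a solution for the chain, and $Y(v_s,v_{s+1})=0$ by Lemma 6.

Conversely, take a configuration with Gram matrix $K_\varepsilon$ from Proposition 7. Extend it by forming each new point with the same affine combination as in the data, and center it. Every cluster is an affine image of the original one, so the Gram matrix lies in the face used by the SFU paper. With zero slacks, all constraints hold exactly, except those arising from the edge $v_0v_1$, which hold up to $O(\varepsilon)$. The defect on $(v_s,v_{s+1})$ is still $\gamma\varepsilon^{2^{-s}}W_s$. The original and reduced systems have the same solutions, so Theorem 1 gives the bound for both. ■

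## 6. Conclusions

We have shown that generic distance data can be almost as degenerate as any semidefinite program of the same order. The cause is flexibility: a flexible structure can determine a distance that belongs to no rigid cluster, and such distances can be chained. Reduction on locked clusters removes all degeneracy when the clusters are generic, full-dimensional, and joined by a matching. It can leave linearly many steps when clusters overlap or have lower dimension.

Our lower bounds use constructed graphs. In particular, the links in Theorem 12 are not claimed to be those that a nearest-neighbor rule would select. The typical singularity degree of neighborhood graphs of random samples is not determined here.

## References

F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Mathematical Programming*, 77:111–128, 1997.

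J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc. Ser. A*, 30:369–380, 1981.

R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 33:549–563, 2005.

R. Connelly and S. J. Gortler. Iterative universal rigidity. *Discrete Comput. Geom.*, 53:847–877, 2015.

R. Connelly, T. Jordán, and W. Whiteley. Generic global rigidity of body–bar frameworks. *J. Combin. Theory Ser. B*, 103:689–705, 2013.

R. Connelly and W. Whiteley. Global rigidity: the effect of coning. *Discrete Comput. Geom.*, 43:717–735, 2010.

G. Z. Dantas e Moura, T. Jordán, and C. Silverman. On generic universal rigidity on the line. arXiv:2305.14027, 2023.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

D. Drusvyatskiy, G. Pataki, and H. Wolkowicz. Coordinate shadows of semidefinite and Euclidean distance matrices. *SIAM J. Optim.*, 25:1160–1178, 2015.

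D. Drusvyatskiy and H. Wolkowicz. The many faces of degeneracy in conic optimization. arXiv:1706.03705, 2017.

D. Garamvölgyi and T. Jordán. Minimally globally rigid graphs. *European J. Combin.*, 108, 2023. arXiv:2202.11617.

S. J. Gortler and D. P. Thurston. Characterizing the universal rigidity of generic frameworks. *Discrete Comput. Geom.*, 51:1017–1036, 2014.

N. Krislock and H. Wolkowicz. Explicit sensor network localization using semidefinite representations and facial reductions. *SIAM J. Optim.*, 20:2679–2708, 2010.

*Large-Scale Manifold Learning by Semidefinite Facial Reduction.* Manuscript, S. C. H. Hoi and W. Buntine, editors. Cited as the SFU paper.

R. Oba and S. Tanigawa. Characterizing the universal rigidity of generic tensegrities. *Mathematical Programming*, 197, 2023. arXiv:2004.14718.

J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

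S. Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. *SIAM J. Optim.*, 27:986–1009, 2017.

F. Wang and H. Wolkowicz. Singularity degree of non-facially exposed faces. arXiv:2211.00834, 2022.

K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. In *Proc. CVPR*, volume II, pages 988–995, 2004.

Z. Zhu, A. M.-C. So, and Y. Ye. Universal rigidity and edge sparsification for sensor network localization. *SIAM J. Optim.*, 20:3059–3081, 2010.
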